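# An Entropy Power Inequality for Common Information and the Quadratic Gaussian Rate-Distortion Region with Limited Dither and Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an entropy power inequality for Wyner's common information $C$. If $X$ and $Z$ are independent $n$-vectors with finite variance and finite differential entropy, then $C(X;X+Z)\ge n\operatorname{arsinh}\sqrt{\mathsf N(X)/\mathsf N(Z)}$, where $\mathsf N$ denotes entropy power. This follows from a matrix inequality that also contains Shannon's. The same method shows that, for a Gaussian input, Gaussian noise minimizes the common information under any nonsingular covariance constraint. We then determine, for every stationary Gaussian source with bounded spectrum, the complete block-coding trade-off between coding rate, dither rate, mean squared error and *leakage*, the mutual information rate between source and distortion. Shannon's rate-distortion function (RDF) and the RDF for source-uncorrelated distortions are two limits of this region. At zero leakage rate, no finite dither rate attains the latter, and using no dither at all costs less than 1 bit/dimension.

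## I. Introduction

For a stationary Gaussian source $X$ with power spectral density (PSD) $S_X$, the quadratic RDF for source-uncorrelated distortions is [1], [2]

$$
R^\perp(D)=\Big\langle \tfrac12\log\Big(1+\frac{S_X}{S_Z}\Big)\Big\rangle,\qquad S_Z(S_Z+S_X)=\frac{\alpha}{4}S_X. \tag{1}
$$

Here $\langle f\rangle\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, logarithms are natural, and $\alpha$ is fixed by $\langle S_Z\rangle=D$. This $S_Z$ minimizes the first expression among all PSDs of power at most $D$.

Derpich, Østergaard and Quevedo [1] achieved $R^\perp(D)$ with subtractively dithered lattice quantizers. Their coder simulates an additive noise channel $Y=X+Z$, so its distortion is in fact *independent* of the source. The rate is $I(X;X+Z)$. Gaussian noise is the right target because it minimizes this mutual information for a given covariance [3].

The dither in such a coder is continuous-valued, so encoder and decoder share unlimited randomness. Without shared randomness, the rate needed to simulate a channel is Wyner's common information [4], [5],

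$$
C(X;Y)\triangleq\inf_{U:\;X-U-Y} I(X,Y;U),
$$

where $X-U-Y$ denotes a Markov chain. This suggests the following question: "When the dither is rationed, is Gaussian noise still the cheapest distortion to simulate, and what takes the place of $R^\perp(D)$?"

Existing results on channel simulation prescribe the channel. Cuff [5] found the trade-off between communication and shared randomness for a given memoryless channel. The Gaussian case is treated in [6]–[8], and its exact-synthesis version was recently settled by Yu [9]. Here, by contrast, the noise may have any $n$-dimensional law. Source coding with limited shared randomness has been studied under constraints on the law of the *output* [10], [11]. Independent distortions were studied in [12], with no limit on the randomness. The closest bound we know for non-Gaussian noise is due to Sula and Gastpar [13]. It subtracts the non-Gaussianity of the noise from the Gaussian value of $C$, and so leaves open whether another noise could be cheaper.

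In this paper we show that none is. We first prove a matrix entropy power inequality for conditionally independent summands, and derive from it a sharp lower bound on $C(X;X+Z)$. The inequality also allows $Z$ to depend on $X$. This lets us find the whole region of achievable coding rates, dither rates, leakage rates $\frac1nI(X;Z)$ and distortions for stationary Gaussian sources with bounded PSD. We finish by evaluating the region at zero leakage rate and bounding the loss with respect to $R^\perp(D)$.

Our codes use long blocks and private randomness. At zero leakage rate they achieve $I(X;Z)\to0$. The converse also applies to codes whose distortion is exactly independent of the source, but we do not claim achievability under that stronger requirement.

## II. Background on Channel Synthesis

A *code* of length $n$ has a dither $J$, uniform on a finite set $\mathcal J$ and independent of the source vector $X\in\mathbb R^n$. The encoder maps $(X,J)$ to a message $M$ in a finite set $\mathcal M$. The decoder maps $(M,J)$ to $Y\in\mathbb R^n$. Both maps may use private randomness, and we write $Z\triangleq Y-X$.

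A tuple $(R,R_0,L,D)\in[0,\infty)^4$ is *achievable* if there is a sequence of codes for which

$$
\tfrac1n\log|\mathcal M|,\qquad \tfrac1n\log|\mathcal J|,\qquad \tfrac1n I(X;Z),\qquad \tfrac1n\mathbb E\|Z\|^2
$$

have upper limits at most $R$, $R_0$, $L$ and $D$, respectively. By a diagonal argument, the achievable set is closed.

We will use a family of scalar Gaussian test channels. Let $\mathcal G$ be the set of $(p,q,c,d)$ such that $p,q>0$ and

$$
\begin{bmatrix}p&-p\\-p&p+q\end{bmatrix}\preceq\begin{bmatrix}1&-c\\-c&d\end{bmatrix}. \tag{2}
$$

Given such a point, let $U=(\hat X,\hat Y)$ be zero-mean Gaussian, with the covariance of $(\hat X,\hat Y-\hat X)$ equal to the right side of (2) minus the left side. Obtain $X$ and $Y$ by adding independent Gaussian noises of variances $p$ and $q$ to $\hat X$ and $\hat Y$. Then $X-U-Y$, and the covariance of $(X,Z)$ is the right side of (2). Define

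$$
r\triangleq\tfrac12\log\frac1p,\qquad t\triangleq\tfrac12\log\frac{d}{pq},\qquad l\triangleq\tfrac12\log\frac{d}{d-c^2}. \tag{3}
$$

Thus $I(X;U)=r$, $I(X;Z)=l$ and $I(X,Y;U)=t-l$.

We also need the soft-covering bound [14], [5, Cor. VII.2]. Let $\pi_{UV}$ have information density $\imath$, and draw $u_1,\dots,u_K$ independently from $\pi_U$. Then, for every $\tau$,

$$
\mathbb E\Big\|\frac1K\sum_i\pi_{V|U=u_i}-\pi_V\Big\|_{\rm TV}\le \pi(\imath>\tau)+\tfrac12\sqrt{e^\tau/K}. \tag{4}
$$

The following lemma uses Cuff's construction [5]. We include a proof because we must control mutual information and squared error as well as total variation.

**Lemma 1.** *Fix a finite subset of $\mathcal G$. For each $n$, give each index $k\le n$ a point of this subset and a weight $\lambda_k\ge0$, with the weights uniformly bounded. Suppose that the averages over $k$ of $r_k,t_k,l_k,\lambda_kd_k$ tend to $\bar r,\bar t,\bar l,\bar d$. Let $\frac1n\log|\mathcal M|\to R$ and $\frac1n\log|\mathcal J|\to R_0$, where $R>\bar r$ and $R+R_0>\bar t-\bar l$. Then for $X\sim\mathcal N(0,\boldsymbol I)$ there are codes with*

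$$
\limsup\tfrac1nI(X;Z)\le\bar l,\qquad \limsup\tfrac1n\sum_k\lambda_k\mathbb EZ_k^2\le\bar d .
$$

*If all $c_k=0$, then moreover $I(X;Z)\to0$.*

*Proof.* Let $\pi$ be the product of the $n$ test channels, and draw codewords $u(m,j)$ independently from $\pi_U$. Let $Q$ be the law under which $(M,J)$ is uniform and $(X,Y)\sim\pi(x,y\,|\,u(M,J))$. Use $Q(m|x,j)$ as the encoder and $\pi(y\,|\,u(m,j))$ as the decoder, and let $P$ be the resulting law. Averaging over the codebook,

$$
\delta_n\triangleq\mathbb E\|P_{XY}-\pi_{XY}\|_{\rm TV}\le \mathbb E\|P_{XJ}-Q_{XJ}\|_{\rm TV}+\mathbb E\|Q_{XY}-\pi_{XY}\|_{\rm TV}.
$$

Apply (4) with $V=X$ to the first term and with $V=(X,Y)$ to the second. Each information density is a sum of independent quadratic functions of Gaussian variables, with finitely many possible laws. By Chernoff's bound, $\delta_n$ therefore decays exponentially.

Let $\Lambda\triangleq\log[P(Y|X)/\pi(Y|X)]$. Since $P(y|x)\le\prod_k(2\pi q_k)^{-1/2}$, we have $\Lambda\le\kappa(n+\|X\|^2+\|Y\|^2)$ for a constant $\kappa$. Averaged over the codebook, this upper bound has second moment $O(n^2)$. Indeed, a union bound shows that the same is true of the largest squared norm among $e^{O(n)}$ Gaussian codewords.

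Also, $P(\Lambda>\epsilon)\le\|P_{XY}-\pi_{XY}\|_{\rm TV}/(1-e^{-\epsilon})$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,\mathbb D(P_{XY}\|\pi_{XY})\le\epsilon+O(n)\sqrt{\delta_n/(1-e^{-\epsilon})},
$$

where $\mathbb D$ is the divergence. Taking $\epsilon=1/n$, we can fix codebooks with $\eta_n\triangleq\mathbb D(P_{XY}\|\pi_{XY})\to0$. For these codebooks,

$$
I(X;Z)\le\mathbb E_P\log\frac{P(Z|X)}{\pi(Z)}=\eta_n+\mathbb E_P\log\frac{\pi(Z|X)}{\pi(Z)} .
$$

The last term vanishes if all $c_k=0$.

In general, let $f$ be either $\log[\pi(Z|X)/\pi(Z)]$ or $\sum_k\lambda_kZ_k^2$. Under $\pi$, each is a sum of independent Gaussian quadratics with bounded coefficients. The variational formula for divergence gives, for small $s>0$,

$$
\mathbb E_Pf\le s^{-1}\big(\eta_n+\log\mathbb E_\pi e^{sf}\big)\le \mathbb E_\pi f+\eta_n/s+O(ns).
$$

The choice $s=n^{-1/2}$ proves both bounds. ∎

## III. An Entropy Power Inequality for Conditionally Independent Summands

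Condition (2) is the law of total covariance. For a converse we need it to hold with entropy powers in place of variances. For $A\in\mathbb R^n$ we write $\mathsf N(A|U)\triangleq e^{2h(A|U)/n}/(2\pi e)$, and similarly $\mathsf N(A)$.

Throughout this section we make the following assumptions:

- The vectors $A_1,\dots,A_m\in\mathbb R^n$ have finite second moments and are conditionally independent given $U$, which takes values in a standard Borel space.
- Each $h(A_j|U)$ is finite.
- $B_i\triangleq\sum_j m_{ij}A_j$, where the matrix $\boldsymbol M=[m_{ij}]$ has nonnegative entries and no zero row.

Each $h(B_i)$ is then finite. It is bounded above through the variance, and below by $h(A_j|U)+n\log m_{ij}$ whenever $m_{ij}>0$.

Let $A_{jk}$ be the $k$-th coordinate of $A_j$, and $A_j^{k-1}$ its first $k-1$ coordinates. Define the scalar entropy powers

$$
a_{jk}\triangleq\mathsf N(A_{jk}\,|\,U,A_j^{k-1}),\qquad b_{ik}\triangleq\mathsf N(B_{ik}\,|\,B_i^{k-1}).
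$$

These are positive and finite. Their geometric means over $k$ are $\mathsf N(A_j|U)$ and $\mathsf N(B_i)$.

The proof below combines two known devices. One is triangular transport to a Gaussian vector [15], which Rioul [16] used to prove Shannon's inequality. The other is projection onto functions of independent variables, used for Fisher information in [17], [18]. We transport the sums $B_i$, and then project onto the summands conditionally on $U$.

**Lemma 2.** *There are vectors $G_i\sim\mathcal N(0,\boldsymbol I)$, each a function of the corresponding $B_i$, such that for every $k$ and all $\gamma_i\ge0$,*

$$
\sum_j a_{jk}\Big(\sum_i\frac{\gamma_im_{ij}}{\sqrt{b_{ik}}}\Big)^2\le\mathbb E\Big(\sum_i\gamma_iG_{ik}\Big)^2. \tag{5}
$$

*Moreover, for $i\ne i'$,*

$$
-\tfrac12\sum_k\log\big(1-(\mathbb E\,G_{ik}G_{i'k})^2\big)\le I(B_i;B_{i'}). \tag{6}
$$

*Proof.* Let $F_{ik}$ and $f_{ik}$ be the conditional distribution function and density of $B_{ik}$ given $B_i^{k-1}$. Let $\Phi$ and $\phi$ be their standard Gaussian counterparts. Put

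$$
T_{ik}\triangleq\Phi^{-1}\circ F_{ik},\qquad G_{ik}\triangleq T_{ik}(B_{ik}).
$$

Given $B_i^{k-1}$, the variable $G_{ik}$ is standard Gaussian, so $G_i\sim\mathcal N(0,\boldsymbol I)$. The map $T_{ik}$ is nondecreasing. On the interval where it is finite it is locally absolutely continuous, with derivative $T'_{ik}=f_{ik}/\phi(T_{ik})$. Hence

$$
\mathbb E\log T'_{ik}(B_{ik})=\tfrac12\log(2\pi e)-h(B_{ik}|B_i^{k-1})=-\tfrac12\log b_{ik}. \tag{7}
$$

Fix $k$. Let $W\triangleq\sum_i\gamma_iG_{ik}$ and $H\triangleq(U,A_1^{k-1},\dots,A_m^{k-1})$. Given $H$, all the maps $T_{ik}$ are fixed and $A_{1k},\dots,A_{mk}$ are independent. Also, $\mathsf N(A_{jk}|H)=a_{jk}$. The projections

$$
W_j\triangleq\mathbb E[W|H,A_{jk}]-\mathbb E[W|H]
$$

are therefore mutually orthogonal, and Bessel's inequality gives

$$
\sum_j\mathbb EW_j^2\le\mathbb EW^2. \tag{8}
$$

We now bound $\mathbb EW_j^2$ from below, assuming $\sum_i\gamma_im_{ij}>0$ since otherwise the $j$-th term of (5) is zero. Fix a value of $H$, and consider the values $x$ for which all the $G_{ik}$ are integrable when $A_{jk}$ is set to $x$. These values form an interval, by monotonicity, and this interval contains $A_{jk}$ almost surely.

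On that interval $W_j=\varphi(A_{jk})$ for a nondecreasing function $\varphi$. By independence and Tonelli's theorem, $\varphi$ is locally absolutely continuous, with

$$
\varphi'(A_{jk})=\mathbb E\Big[\sum_i\gamma_im_{ij}T'_{ik}(B_{ik})\,\Big|\,H,A_{jk}\Big].
$$

Averaging over $H$ as well,

$$
\mathbb E\log\varphi'(A_{jk})\overset{(a)}{\ge}\mathbb E\log\sum_i\gamma_im_{ij}T'_{ik}(B_{ik})\overset{(b)}{\ge}\log\sum_i\frac{\gamma_im_{ij}}{\sqrt{b_{ik}}}, \tag{9}
$$

where $(a)$ is Jensen's inequality, and $(b)$ follows from (7) and the convexity of $(y_i)\mapsto\log\sum_i\gamma_im_{ij}e^{y_i}$.

For each $v>0$ and each value of $H$, the function $(2\pi v)^{-1/2}e^{-\varphi(x)^2/2v}\varphi'(x)$ integrates to at most one. Gibbs' inequality then yields

$$
h(A_{jk}|H)+\mathbb E\log\varphi'(A_{jk})\le\tfrac12\log(2\pi v)+\frac{\mathbb EW_j^2}{2v}.
$$

Minimizing over $v$ and using (9) shows that $\mathbb EW_j^2$ is at least the $j$-th term on the left of (5). Together with (8), this proves (5).

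For (6), the independence of the coordinates of $G_i$ gives

$$
I(B_i;B_{i'})\ge I(G_i;G_{i'})\ge\sum_kI(G_{ik};G_{i'k}).
$$

If $\rho=\mathbb E\,G_{ik}G_{i'k}$, then $h(G_{ik}|G_{i'k})\le h(G_{ik}-\rho G_{i'k})\le\frac12\log[2\pi e(1-\rho^2)]$. This gives (6). ∎

We can now state the general inequality. Put $\varrho_{ii}\triangleq1$ and, for $i\neq i'$, $\varrho_{ii'}\triangleq\sqrt{1-e^{-2I(B_i;B_{i'})/n}}$.

**Theorem 1.** *Under the assumptions of this section, for all $\alpha_i\ge0$,*

$$
\sum_j\mathsf N(A_j|U)\Big(\sum_i\alpha_im_{ij}\Big)^2\le\sum_{i,i'}\alpha_i\alpha_{i'}\,\varrho_{ii'}\sqrt{\mathsf N(B_i)\mathsf N(B_{i'})}. \tag{10}
$$

*In particular, if the $B_i$ are pairwise independent, then*

$$
\boldsymbol M\,\operatorname{diag}\{\mathsf N(A_j|U)\}\,\boldsymbol M^T\preceq\operatorname{diag}\{\mathsf N(B_i)\}. \tag{11}
$$

*Proof.* Put $\gamma_i=\alpha_i\sqrt{\mathsf N(B_i)}$ in (5) and average over $k$. On the left, expand the square and apply the arithmetic–geometric mean inequality to each term. The result is at least the left side of (10).

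On the right, (6) and the convexity of $-\log(1-\rho^2)$ give $\frac1n\sum_k\mathbb E\,G_{ik}G_{i'k}\le\varrho_{ii'}$. This proves (10).

Under pairwise independence, the right side of (10) is $\sum_i\alpha_i^2\mathsf N(B_i)$. Replacing real $\alpha_i$ by $|\alpha_i|$ leaves this unchanged and cannot decrease the left side. Hence (11) follows. ∎

**Remark 1.**

1. With $U$ constant and $\boldsymbol M=[1\;\;1]$, (11) is Shannon's entropy power inequality. Conditional versions of that inequality compare only the diagonal entries in (11). The off-diagonal entries are what we need below.
2. Other extensions include Courtade's [19], which requires a Gaussian summand, and that of Aras and Courtade [20]. The latter also involves the coefficient $\sqrt{1-e^{-2I}}$, but concerns the best coupling of the summands.

## IV. Common Information of Additive Noise Channels

We will repeatedly use the bound

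$$
(e^{2a}-1)(1-e^{-2b})\le\sinh^2(a+b),\qquad a,b\ge0. \tag{12}
$$

For fixed $a+b$, the left side is a concave parabola in $e^{2a}$. Its vertex is at $2e^{2a}=1+e^{2(a+b)}$, where (12) holds with equality.

**Theorem 2.** *Let $X,Z\in\mathbb R^n$ be independent, with finite second moments and finite differential entropies, and let $Y=X+Z$. If $X-U-Y$ and $I(X,Y;U)<\infty$, then*

$$
\frac{\mathsf N(X)}{\mathsf N(Z)}\le\Big(e^{\frac2nI(X;U)}-1\Big)\Big(1-e^{-\frac2nI(Y;U|X)}\Big). \tag{13}
$$

*Consequently,*

$$
C(X;X+Z)\ge n\operatorname{arsinh}\sqrt{\mathsf N(X)/\mathsf N(Z)}. \tag{14}
$$

*Proof.* Put $a=\frac1nI(X;U)$, $b=\frac1nI(Y;U|X)$, $x=\mathsf N(X)$ and $z=\mathsf N(Z)$. Since $h(Y|X)=h(Z)$ and $h(Y|U,X)=h(Y|U)$,

$$
p\triangleq\mathsf N(X|U)=xe^{-2a},\qquad q\triangleq\mathsf N(Y|U)=ze^{-2b}.
$$

Apply Theorem 1 with

$$
A_1=-X,\qquad A_2=Y,\qquad B_1=A_1,\qquad B_2=A_1+A_2=Z. \tag{15}
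$$

By (11), $(x-p)(z-p-q)\ge p^2$. Equivalently, $(x-p)(z-q)\ge xp$, which is (13). Since $a+b=\frac1nI(X,Y;U)$, inequality (12) gives (14). ∎

The coordinatewise form in Lemma 2 gives the common-information counterpart of the worst additive noise property [3].

**Theorem 3.** *Let $X,Z,X_G,Z_G\in\mathbb R^n$ be mutually independent. Suppose that $X$ and $Z$ have nonsingular covariances $\boldsymbol K_X$ and $\boldsymbol K_Z$, and that $X_G$ and $Z_G$ are Gaussian with the same covariances. If $s_1,\dots,s_n$ are the eigenvalues of $\boldsymbol K_Z^{-1}\boldsymbol K_X$, then*

$$
C(X;X+Z_G)\le\sum_k\operatorname{arsinh}\sqrt{s_k}\le C(X_G;X_G+Z). \tag{16}
$$

*Proof.* Applying one invertible matrix to all four vectors does not change $C$. We may thus assume $\boldsymbol K_Z=\boldsymbol I$ and $\boldsymbol K_X=\operatorname{diag}\{s_k\}$.

For the right inequality, let $Y=X_G+Z$, and let $X_G-U-Y$ with $I(X_G,Y;U)<\infty$. Then $I(X_G;Y)\le I(X_G;U)<\infty$. Hence $h(Z)=h(Y)-I(X_G;Y)$ is finite, and so are $h(X_G|U)$ and $h(Y|U)$.

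Apply Lemma 2 with (15), using $X_G$ in place of $X$. The vectors $G_1$ and $G_2$ are independent, so the proof of Theorem 2 applies to each coordinate separately:

$$
\tfrac12\log\frac{b_{1k}b_{2k}}{a_{1k}a_{2k}}\ge\operatorname{arsinh}\sqrt{b_{1k}/b_{2k}}\ge\operatorname{arsinh}\sqrt{s_k}.
$$

The last step uses $b_{1k}=s_k$ and $b_{2k}\le1$. The left sides sum to $I(X_G,Y;U)$.

For the left inequality, split $Z_G=Z'+Z''$ into independent Gaussian vectors with covariances $\operatorname{diag}\{w_k\}$ and $\operatorname{diag}\{1-w_k\}$. With $U=X+Z'$,

$$
I(X,X+Z_G;U)=I(X;U)+I(Z_G;Z')\le\sum_k\Big[\tfrac12\log\Big(1+\frac{s_k}{w_k}\Big)+\tfrac12\log\frac1{1-w_k}\Big].
$$

Call the two terms in the bracket $a$ and $b$. As $w_k$ ranges over $(0,1)$, they range over all positive pairs with $(e^{2a}-1)(1-e^{-2b})=s_k$. The pair with equality in (12) has $a+b=\operatorname{arsinh}\sqrt{s_k}$. ∎

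**Remark 2.**

1. When both vectors are Gaussian, (16) recovers the known value of $C$ [6], [7]. In particular, (14) is an equality for Gaussian vectors with proportional covariances.
2. For scalars, let $\Delta_X=h(X_G)-h(X)$ and $\Delta_Z=h(Z_G)-h(Z)$. The bound of [13] is the positive part of $\operatorname{arsinh}(\sigma_X/\sigma_Z)-\Delta_X-\Delta_Z$, whereas (14) gives $\operatorname{arsinh}(e^{\Delta_Z-\Delta_X}\sigma_X/\sigma_Z)$. The slope of $u\mapsto\operatorname{arsinh}e^u$ lies in $(0,1)$. Thus (14) is strictly larger unless both variables are Gaussian.

## V. The Rate-Distortion Region with Limited Dither and Leakage

From now on the source is a zero-mean stationary Gaussian process of positive variance, with bounded PSD $S_X$. Its $n\times n$ covariance matrix has eigenvalues $\lambda_k\in(0,\sup S_X]$. By Szegő's theorem [21], $\frac1n\sum_kg(\lambda_k)\to\langle g(S_X)\rangle$ for every $g$ continuous on $[0,\sup S_X]$.

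**Theorem 4.** *The achievable set is the closure of the set of nonnegative $(R,R_0,L,D)$ such that*

$$
R\ge\langle r\rangle,\qquad R+R_0+L\ge\langle t\rangle,\qquad L\ge\langle l\rangle,\qquad D\ge\langle S_X\,d\rangle \tag{17}
$$

*for some measurable map $\omega\mapsto(p,q,c,d)\in\mathcal G$, with $r,t,l$ given by (3).*

*Proof.* We first describe the region by linear inequalities. Let $\mathcal V\subset\mathbb R^4$ be the closure of the set of vectors that dominate $\langle(r,t,l,S_Xd)\rangle$ for some map taking finitely many values.

The set $\mathcal V$ is convex. To mix two maps, use one on a fixed fraction of each of many short frequency intervals and the other on the remainder. For $\mu\in[0,\infty)^4$ define

$$
g_\mu(s)\triangleq\inf_{\mathcal G}\,(\mu_1r+\mu_2t+\mu_3l+\mu_4sd),\qquad s\ge0.
$$

This function is concave, nondecreasing and upper semicontinuous, hence continuous.

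At each frequency, choose the best of the first $K$ points of a dense sequence in $\mathcal G$. As $K\to\infty$, dominated convergence shows that $\inf_{v\in\mathcal V}\mu\cdot v=\langle g_\mu(S_X)\rangle$. Therefore

$$
\mathcal V=\{v:\ \mu\cdot v\ge\langle g_\mu(S_X)\rangle\ \text{ for all }\mu\ge0\}. \tag{18}
$$

By (18), general measurable maps also yield points of $\mathcal V$. It remains to show that $(R,R_0,L,D)$ is achievable iff $v\triangleq(R,\,R+R_0+L,\,L,\,D)\in\mathcal V$.

*Converse.* Consider a code with finite leakage and distortion. Express $X$ and $Y$ in the Karhunen–Loève basis of $X$, and put $U=(M,J)$, so that $X-U-Y$. The required entropies are finite, since

$$
h(Z|U)\ge h(Z|U,Y)=h(X|U)\ge h(X)-H(U),
$$

$$
h(Y|U)=h(Z|U)-I(X;Z|U)\ge h(Z|U)-I(X;Z)-H(U).
$$

Apply Lemma 2 with (15). Here $b_{1k}=\lambda_k$. Define

$$
p_k=\frac{a_{1k}}{\lambda_k},\quad q_k=\frac{a_{2k}}{\lambda_k},\quad d_k=\frac{b_{2k}}{\lambda_k},\quad \rho_k=|\mathbb E\,G_{1k}G_{2k}|,\quad c_k=\min\{p_k,\rho_k\sqrt{d_k}\}.
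$$

With $\gamma_i=\alpha_i\sqrt{b_{ik}}$, inequality (5) implies that, for all $\alpha_1,\alpha_2\ge0$,

$$
\alpha_1^2(1-p_k)+\alpha_2^2(d_k-p_k-q_k)\ge2\alpha_1\alpha_2\big(p_k-\rho_k\sqrt{d_k}\big).
$$

Thus $1-p_k$ and $d_k-p_k-q_k$ are nonnegative, and their product is at least $(p_k-c_k)^2$. This is (2), so $(p_k,q_k,c_k,d_k)\in\mathcal G$. Furthermore,

$$
\begin{aligned}
\sum_kr_k&=I(X;U)=I(X;M|J)\le\log|\mathcal M|,\\
\sum_kt_k&=h(X)+h(Z)-h(X|U)-h(Y|U)\\
&=I(X,Y;U)+I(X;Z)\le\log(|\mathcal M||\mathcal J|)+I(X;Z),\\
\sum_kl_k&\overset{(a)}{\le}I(X;Z),\qquad\qquad \sum_k\lambda_kd_k\overset{(b)}{\le}\mathbb E\|Z\|^2,
\end{aligned}
$$

where $(a)$ follows from $c_k^2\le\rho_k^2d_k$ and (6), and $(b)$ holds because entropy power does not exceed variance.

Weight these four inequalities by $\mu$ and divide by $n$. For an achievable tuple we obtain $\mu\cdot v\ge\lim\frac1n\sum_kg_\mu(\lambda_k)=\langle g_\mu(S_X)\rangle$. By (18), $v\in\mathcal V$.

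*Achievability.* Since the achievable set is closed, it suffices to treat a tuple satisfying (17) for a map that is constant on each of finitely many sets $\Omega_i$.

Partition the eigenvalues into classes so that class $i$ has asymptotic proportion $\langle1_{\Omega_i}\rangle$ and normalized sum tending to $\langle S_X1_{\Omega_i}\rangle$. Szegő's theorem makes this possible. Cut the range of $S_X$ into short intervals, divide the eigenvalues in each interval in the corresponding proportions, and let the intervals shrink slowly.

Normalize the Karhunen–Loève coefficients to unit variance, and give class $i$ the test channel used on $\Omega_i$. Let $\Delta\triangleq L-\langle l\rangle\ge0$. By (17), Lemma 1 applies with coding rate $R+\epsilon$ and a dither $J=(J_0,J_1)$ whose parts have rates $R_0$ and $\Delta$. After undoing the normalization, the distortion is at most $D+o(1)$, and

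$$
I(X;Z|J_1)\le I(X;Z)+H(J_1)\le nL+o(n).
$$

It remains to remove $J_1$. Each of its values defines a code with its own leakage and distortion. By Carathéodory's theorem, a mixture of at most three of these codes has the same average leakage and distortion.

Let the encoder draw one of the three privately and announce it with two bits. The choice is independent of $X$, so the leakage of the mixture is at most the average leakage. The dither rate is now $R_0$, and letting $\epsilon\to0$ completes the proof. ∎

**Remark 3.**

1. The choice $c=p$, $d=p+q$ with $q\to0$ gives Shannon's RDF in the limit $L\to\infty$.
2. The choice $c=0$, $d=q+p/(1-p)$ with $q\to0$ gives $R^\perp(D)$ at $L=0$, in the limit $R_0\to\infty$.

## VI. Rate Loss with Limited Dither

For $D>0$ and $0\le R_0<\infty$, let $R^\perp(D;R_0)$ be the least $R$ such that $(R,R_0,0,D)$ is achievable. In this section, integrands are taken to be zero where $S_X=0$.

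**Theorem 5.** *For the sources of Section V,*

$$
R^\perp(D;R_0)=\inf\Big\{\Big\langle\tfrac12\log\Big(1+\frac{S_X}{S_1}\Big)\Big\rangle+\Big[\Big\langle\tfrac12\log\Big(1+\frac{S_1}{S_2}\Big)\Big\rangle-R_0\Big]^+\Big\}. \tag{19}
$$

*The infimum is over PSDs $S_1,S_2$ that are positive where $S_X$ is and satisfy $\langle S_1+S_2\rangle\le D$. This rate is achievable with $I(X;Z)\to0$. Without dither,*

$$
R^\perp(D;0)=\Big\langle\operatorname{arsinh}\sqrt{S_X/S_Z}\Big\rangle,\qquad S_Z^2(S_Z+S_X)=\beta S_X, \tag{20}
$$

*where $\beta>0$ is fixed by $\langle S_Z\rangle=D$. For a white source of variance $\sigma^2$, the tuple $(R,R_0,0,D)$ is achievable iff*

$$
\frac{\sigma^2}{D}\le\begin{cases}\sinh^2(R+R_0),&\text{if } e^{2R_0}\le2-e^{-2R},\\[2pt](e^{2R}-1)(1-e^{-2R_0}),&\text{otherwise.}\end{cases} \tag{21}
$$

*Proof.* An achievable tuple with $L=0$ is a limit of tuples satisfying (17) for finitely-valued maps with $\langle l\rangle\to0$. We first show that these maps can be chosen with $c\equiv0$.

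Put $\rho=|c|/\sqrt d$, so that $\rho\le\sqrt{2l}$. The right side of (2) is at most $(1+\rho)\operatorname{diag}\{1,d\}$. Hence

$$
\Big(\frac p{1+\rho},\ \frac q{1+\rho},\ 0,\ d\Big)\in\mathcal G.
$$

This replacement preserves the distortion and raises $\langle r\rangle$ and $\langle t\rangle$ by at most $\sqrt{2\langle l\rangle}\to0$. For maps with $c\equiv0$ and $L=0$, the achievability proof has $\Delta=0$. The last assertion of Lemma 1 and a diagonal argument then give $I(X;Z)\to0$.

When $c=0$, condition (2) reads $p<1$ and $d\ge w+q$, where $w=p/(1-p)$. Equality is best, since lowering $d$ lowers both $t$ and the distortion. Then

$$
r=\tfrac12\log(1+1/w),\qquad t-r=\tfrac12\log(1+w/q).
$$

Where $S_X=0$, both can be made arbitrarily small at no cost in distortion. Setting $S_1=wS_X$ and $S_2=qS_X$ turns (17) into (19).

Taking the closure changes nothing, because the right side of (19) is continuous. It is 1-Lipschitz in $R_0$, and multiplying $S_1$ and $S_2$ by $\kappa<1$ raises the objective by at most $\frac12\log(1/\kappa)$.

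Let $a(\omega)$ and $b(\omega)$ be the two integrands in (19). Then

$$
S_Z\triangleq S_1+S_2=\frac{S_X}{(e^{2a}-1)(1-e^{-2b})}. \tag{22}
$$

For $R_0=0$ the objective is $\langle a+b\rangle$. By (12), the least value of $a+b$ for a given $S_Z$ is $\operatorname{arsinh}\sqrt{S_X/S_Z}$. Its derivative with respect to $S_Z$ is

$$
-\frac{\sqrt{S_X}}{2S_Z\sqrt{S_Z+S_X}},
$$

which is increasing in $S_Z$. The problem is therefore convex, and equating this derivative to a constant gives (20). As $\beta$ increases from $0$ to $\infty$, so does $\langle S_Z\rangle$, continuously.

For a white source, the right side of (22) is log-convex, hence convex, in $(a,b)$. By Jensen's inequality, constant $a$ and $b$ are optimal. We must then maximize the left side of (12) subject to $a\le R$ and $a+b\le R+R_0$. The second constraint is tight at the optimum. The vertex of the parabola is feasible iff $e^{2R_0}\le2-e^{-2R}$, and otherwise the maximum is at $a=R$. This gives (21). ∎

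The test channel behind (19) is a cascade of two additive Gaussian noises, with no filter in the signal path. The first noise, of PSD $S_1$, is produced by coding. The second, of PSD $S_2$, is generated privately by the decoder and hides the codebook. Each stage has a rate of the form (1), and the dither pays for as much of the second as it can.

Our last result compares $R^\perp(D;R_0)$ with $R^\perp(D)$. Let $D^\perp(R)$ be the inverse of $R^\perp(D)$. By (1), it is positive, continuous and decreasing for $R>0$.

**Theorem 6.** *For the sources of Section V and $R,R_0>0$, the least distortion $D(R,R_0)$ achievable at zero leakage rate satisfies*

$$
D^\perp(R)+D^\perp(R+R_0)\le D(R,R_0)\le\frac{D^\perp(R)}{1-e^{-2R_0}}. \tag{23}
$$

*Moreover, for all $D>0$ and $0\le R_0<\infty$,*

$$
0<R^\perp(D;R_0)-R^\perp(D)<\log2. \tag{24}
$$

*The constant $\log2$, which is 1 bit/dimension, cannot be reduced.*

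*Proof.* Suppose that $S_1,S_2$ make the objective in (19) at most $R'$. Then $\langle a\rangle\le R'$ and $\langle a+b\rangle\le R'+R_0$. Since

$$
\Big(1+\frac{S_X}{S_1}\Big)\Big(1+\frac{S_1}{S_2}\Big)\ge1+\frac{S_X}{S_2},
$$

the minimizing property of (1) gives $\langle S_1\rangle\ge D^\perp(R')$ and $\langle S_2\rangle\ge D^\perp(R'+R_0)$. Letting $R'\downarrow R$ proves the lower bound in (23), also for $R_0=0$. Taking $R=R^\perp(D)$ then gives the left inequality in (24).

For the upper bound in (23), let $S_1$ be the PSD in (1) at rate $R$, and take $S_2=S_1/(e^{2R_0}-1)$.

Finally, for $s\ge0$,

$$
\operatorname{arsinh}\sqrt s-\tfrac12\log(1+s)=\log\Big(1+\sqrt{\frac{s}{1+s}}\Big)<\log2.
$$

Evaluate the objective minimized in (20) at the PSD $S_Z$ of (1). Since $R^\perp(D;R_0)\le R^\perp(D;0)$, this proves the right inequality in (24). For a white source with $R_0=0$, the loss is exactly the expression above with $s=\sigma^2/D$, and it tends to $\log 2$ as $D\to0$. ∎

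## VII. Conclusions

We have proved an entropy power inequality for conditionally independent summands. It gives a sharp lower bound on the common information of additive noise channels, and its coordinatewise form shows that Gaussian noise minimizes this quantity for Gaussian inputs. We used it to find the rate-distortion region of stationary Gaussian sources with bounded PSD at every dither rate and leakage rate. At zero leakage rate, $R^\perp(D)$ is approached only as the dither rate tends to infinity. With no dither, the quadratic equation for the optimal distortion spectrum becomes a cubic, and the rate rises by less than 1 bit/dimension.
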